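\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{A Convex Integration approach to feedback equilibria of the deterministic Cournot Duopoly with Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the deterministic, infinite horizon Cournot duopoly with privately owned exhaustible reserves and linear demand has an exact subgame perfect equilibrium in pure feedback strategies. This holds for every degree of substitutability $0<\varepsilon\le1$, including homogeneous goods. The strategies are continuous functions of calendar time and current reserves. The value functions solve the coupled Hamilton--Jacobi system classically, up to the absorbing boundary. The equilibrium payoffs can be chosen arbitrarily close to a closed form expression, but they are not unique: for unequal positive reserves they contain an open subset of the plane. For the value $\varepsilon=\sqrt5-1$ we find an equilibrium in closed form.
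\end{abstract}

\section{Introduction}

Two producers own finite stocks of a resource, observe both stocks, and compete in quantities until they run out. This paper shows that, with linear demand, no extraction costs and an infinite horizon, this game has an exact equilibrium in continuous, time dependent feedback strategies.

The game is well understood when producers commit to production plans at time zero \cite{Loury}, and when there is a continuum of them \cite{CS,GM}. In particular, Graewe, Horst and Sircar \cite{GHS} solve the deterministic mean field game with absorption in closed form. In both settings a producer cannot influence his rivals' behavior through his own stock. Once he can, one faces a coupled system of first order Hamilton--Jacobi equations. As pointed out in \cite{GHS}, little is known about the existence of solutions, and this is a main reason for passing to the mean field limit.

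Eswaran and Lewis \cite{EL} identify special cases in which open loop and feedback outcomes agree. Salo and Tahvonen \cite{ST} obtain feedback equilibria when extraction is ended by rising costs rather than by physical exhaustion. Harris, Howison and Sircar \cite{HHS} formulate the Hamilton--Jacobi system with its exhaustion boundary conditions and study it asymptotically and numerically; see \cite{LS} for price competition. Graber and Mouzouni \cite{GM} construct approximate equilibria for many players with noisy reserves. We are not aware of an existence theorem for exact feedback equilibria of the deterministic linear demand duopoly with arbitrary reserves, for any positive degree of interaction.

The general theory of differential games does not provide one. In more than one space dimension the Hamilton--Jacobi system is generically not hyperbolic, and its Cauchy problem is ill posed \cite{Bressan}. Bressan and Shen \cite{BS} also find ill-posedness, together with unstable chattering solutions. General existence results rest on punishment strategies and limits of step-by-step motions; see \cite{Averboukh} and the references therein.

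We use convex integration, the method of Nash \cite{Nash}, Kuiper \cite{Kuiper} and Gromov \cite{Gromov}. As in the work of De Lellis and Sz\'ekelyhidi \cite{DS}, one starts from a subsolution and removes its error by adding ever faster oscillations. The closest use of the method that we know is due to Chen, Vasseur and Yu \cite{CVY}, who construct small continuous solutions of certain strictly hyperbolic $2\times2$ conservation laws. Our problem has no small parameter, and it degenerates at the absorbing boundary, where the players lose their influence on each other. We therefore need a very accurate subsolution on the whole state space.

The key observation is that such a subsolution can be written down. The solution in \cite{GHS} is governed by the transformed reserve $\psi(x)=2x+\varepsilon\int\min(x,y)\,\mu(dy)$. We take for $\mu$ the point mass at the rival's reserve, evaluate the monopoly value at $\psi/2$ for \emph{two different} interaction parameters, and combine the results linearly. For the right parameters the errors in the two equations factorize. They are nonnegative, vanish on the diagonal, and vanish at the boundary as fast as the degeneracy requires. They can then be removed by travelling waves in the production rates, for every $0<\varepsilon\le1$.

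Three restrictions should be kept in mind. First, we treat two players and an infinite horizon only. Second, our strategies depend on calendar time. Demand may grow at a rate $g\in[0,r)$, where $r$ is the discount rate. If $g>0$, time is a payoff relevant state variable. If $g=0$ it is not, and we do not claim that a stationary equilibrium exists for $\varepsilon\le1$. Third, the strategies are only shown to be continuous, so we do not claim that trajectories are unique. The equilibrium inequalities hold along \emph{every} trajectory, and all equilibrium trajectories from a given state yield the same payoffs.

Section \ref{sec:mon} collects what we need about the monopolist. Section \ref{sec:game} introduces the duopoly, constructs the subsolution, and proves the main result, Theorem \ref{thm:main}. It ends with two examples, one of which is an equilibrium in closed form.

\section{The Monopoly Case}\label{sec:mon}

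We fix $0\le g<r$ and put $A(t)=e^{gt}$ for $t\in\R$. A monopolist who produces at rate $q\ge0$ receives the price $A(t)-q$. Let $V(t,x)$ be his value and $m(t,x)$ his optimal rate when his reserve at time $t$ is $x$. For $g=0$ it is known \cite{CS,GHS,HHS} that
\[
m(x)=\tfrac12\big(1+\mathbb W(-e^{-1-2rx})\big),\qquad V(x)=m(x)^2/r,
\]
where $\mathbb W$ is the principal branch of the Lambert function. We use only the following properties.

\begin{proposition}\label{prop:mon}
On $\R\times[0,\infty)$ the function $V$ is $C^1$, $m$ is continuous, both vanish at $x=0$, $0\le m<A/2$, and
\begin{equation}\label{mon}
\partial_xV=A-2m,\qquad rV-\partial_tV=m^2 .
\end{equation}
Moreover, $m(t,\cdot)$ is strictly increasing and strictly concave, and $m(t,x)/\sqrt x$ is nonincreasing in $x$.
\end{proposition}

\begin{proof}
Let $x>0$. There is a unique $y=y(t,x)\in(0,e^{-rt}A(t))$ for which the rate $\frac12(A(s)-ye^{rs})^+$, $s\ge t$, extracts exactly $x$. This rate maximizes $e^{-rs}q(A(s)-q)-yq$ over $q\ge0$ for every $s$, so it is optimal. Hence $m=\frac12(A(t)-ye^{rt})$ and
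\[
e^{-rt}V(t,x)=\min_{y>0}\Big\{yx+\frac14\int_t^\infty e^{-rs}\big((A(s)-ye^{rs})^+\big)^2ds\Big\},
\]
with minimizer $y(t,x)$. The envelope theorem gives \eqref{mon}, and these formulas extend continuously to $x=0$.

Let $\tau$ be the exhaustion time and $I=\int_t^\tau e^{r(s-t)}ds$. Differentiating the resource constraint gives $\partial_xm=1/I$, and $I$ is strictly increasing in $x$. The substitution $e^{r(s-t)}=1+r\iota$ turns the constraint into
\[
x=\int_0^I\tfrac12\big(A(t)(1+r\iota)^{g/r-1}-ye^{rt}\big)\,d\iota .
\]
The integrand is convex and decreases from $m$ to $0$. Thus $x\le mI/2$, that is, $x\,\partial_xm\le m/2$.
\end{proof}

From now on we drop the time argument of $V$ and $m$.

\section{The Duopoly Game}\label{sec:game}

There are two producers with reserves $x=(x_1,x_2)\in[0,\infty)^2$. Throughout, $\{i,j\}=\{1,2\}$. Producer $i$ receives the price $A(t)-q_i-\varepsilon q_j$. For $g=0$ this is the inverse demand of \cite{GHS} with two players, and $\varepsilon=1$ is the case of homogeneous goods. We put
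\[
\theta=\frac\varepsilon2,\qquad k=1+\theta,\qquad \chi=\frac{\theta}{2(1-\theta^2)},\qquad \nu=1-\theta-\theta^2 .
\]
For the moment we only assume $0<\theta<1$.

A \emph{feedback strategy} of player $i$ is a continuous function $q_i:\R\times[0,\infty)^2\to[0,\infty)$ that vanishes when $x_i=0$. A \emph{deviation} of player $i$ at $(t,x)$ is a locally bounded measurable rate $\tilde q\ge0$ with $\int_t^\infty\tilde q_s\,ds\le x_i$. An \emph{outcome} of the deviation is a solution of
\[
\dot X_i=-\tilde q_s,\qquad \dot X_j=-q_j(s,X),\qquad X(t)=x
\]
in the closed quadrant. The payoff of player $i$ is then
\[
J_i=\int_t^\infty e^{-r(s-t)}\,\tilde q_s\big(A(s)-\tilde q_s-\varepsilon q_j(s,X(s))\big)\,ds .
\]
By Peano's theorem every deviation has an outcome, and the closed loop equation $\dot X=-q(s,X)$ has a global solution.

\begin{definition}
A pair $q=(q_1,q_2)$ of feedback strategies is a \emph{feedback equilibrium} with values $v=(v_1,v_2)$ if the following holds for every $(t,x)$ and $i$. Every solution of the closed loop equation gives $J_i=v_i(t,x)$, and every outcome of every deviation of player $i$ gives $J_i\le v_i(t,x)$.
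\end{definition}

This is subgame perfection. It also covers deviations to feedback or history dependent strategies, since any resulting play is an outcome of its own realized rate.

\subsection{The candidate value functions}

\subsubsection{Verification Result}

For a pair $v=(v_1,v_2)$ of $C^1$ functions, write $\partial_i=\partial/\partial x_i$. We define the \emph{rates} $q_i$, \emph{residuals} $E_i$ and \emph{exposures} $B_i$ of $v$ by
\begin{equation}\label{jet}
2q_i+2\theta q_j=A-\partial_iv_i,\qquad
E_i=\partial_tv_i-rv_i+q_i^2-q_j\partial_jv_i,\qquad
B_i=2\theta q_i+\partial_jv_i .
\end{equation}
The Hamilton--Jacobi system is $E_1=E_2=0$. The exposure $B_i$ is the marginal loss that the rival's production causes player $i$, through both the price and the continuation value.

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $v\in C^1(\R\times[0,\infty)^2;\R^2)$ satisfy $E_1=E_2=0$ and $|v|\le CA(t)(x_1+x_2)$. Suppose that $q_i\ge0$ and that $q_i=0$ when $x_i=0$. Then $q$ is a feedback equilibrium with values $v$.
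\end{theorem}

\begin{proof}
Along any outcome of a deviation $\tilde q$, the chain rule and \eqref{jet} give
\[
e^{rs}\frac d{ds}\big[e^{-rs}v_i(s,X(s))\big]+\tilde q(A-\tilde q-2\theta q_j)=E_i-(\tilde q-q_i)^2\quad\text{a.e.}
\]
Since $g<r$, integration yields $J_i=v_i(t,x)-\int_t^\infty e^{-r(s-t)}(\tilde q_s-q_i(s,X(s)))^2ds$.
\end{proof}

\subsubsection{An explicit subsolution}

For a parameter $\lambda\ge k$ close to $k$ we put
\begin{gather*}
\kappa=k(k-\theta\lambda),\qquad \kappa'=k(k-\theta/\lambda),\qquad h=\kappa'-\kappa,\\
\alpha=\frac{\theta(\lambda-k)}k,\qquad \delta=\theta k(\lambda-1),\qquad \gamma=\alpha+\theta-\delta,\qquad \mu=\frac{\alpha\kappa'}{1-\theta^2}.
\end{gather*}
Then $0<\kappa<\kappa'$, and
\begin{equation}\label{ids}
\frac\kappa{k^2}+\alpha+\theta=1,\qquad \kappa+\delta=k,\qquad (\alpha+\theta)\kappa'=\theta+\delta,\qquad (\alpha+\theta)h=\theta^2(\lambda^2-1).
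\end{equation}
For $0\le x_1\le x_2$ and $i=1,2$ let
\[
\ell_i=x_i+(\kappa-1)x_1,\qquad F_i=\frac{V(\ell_i+hx_1)-V(\ell_i)}h .
\]
The numbers $\ell_i$ and $\ell_i+hx_1$ are the two transformed reserves mentioned in the introduction. Our candidate is
\begin{equation}\label{cand}
v^\lambda_1=k^{-2}V(\ell_1)+\alpha F_1+\theta F_2,\qquad
v^\lambda_2=V(\ell_2)-(1-k^{-2})V(\ell_1)+\gamma F_1+\delta F_2 .
\end{equation}
We extend it to $x_1\ge x_2$ by the symmetry $v_1(t,x_1,x_2)=v_2(t,x_2,x_1)$, and we write $\bar v$ for the candidate with $\lambda=k$. For $x_1\le x_2$ we also put
\[
m_i=m(\ell_i),\qquad u=\frac{m_1}k,\qquad \zeta_i=\frac{m(\ell_i+hx_1)-m_i}h,\qquad \Delta=\zeta_1-\zeta_2 .
\]

\begin{proposition}\label{prop:alg}
The pair $v^\lambda$ is $C^1$ on $\R\times[0,\infty)^2$. For $x_1\le x_2$ we have
\begin{align}
q_1&=u+\theta(\lambda-1)\zeta_2+\mu\Delta,& q_2&=q_1+m_2-m_1-k\mu\Delta,\label{q}\\
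B_1&=2\theta(q_1-\zeta_2),& B_2&=B_1-2(\theta k\mu+\gamma\kappa')\Delta,\label{B}\\
E_1&=\alpha\Delta L_1,& E_2&=\Delta L_2,\label{E}
\end{align}
where $L_1$ and $L_2$ are the following linear forms in $(u,\zeta_1,\zeta_2)$:
\begin{align*}
L_1&=\frac{\kappa'}{1-\theta^2}\big(2q_1-\mu\Delta-2\theta^2\zeta_2\big)-2ku-h(\zeta_1+\zeta_2),\\
L_2&=\mu\big(\theta(2+\theta)\mu\Delta-B_1\big)+\gamma\big(2\kappa'q_1-2ku-h(\zeta_1+\zeta_2)\big).
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{mon},
\begin{gather*}
\partial_1F_1=A-2m_1-2\kappa'\zeta_1,\qquad \partial_1F_2=A-2m_2-2(\kappa'-1)\zeta_2,\qquad \partial_2F_2=-2\zeta_2,\\
(r-\partial_t)F_i=\zeta_i(2m_i+h\zeta_i).
\end{gather*}
The first three identities in \eqref{ids} then give
\begin{align*}
\tfrac12(A-\partial_1v^\lambda_1)&=(1-\theta)m_1+\theta m_2+\delta\zeta_2+\alpha\kappa'\Delta,&
\partial_2v^\lambda_1&=-2\theta\zeta_2,\\
\tfrac12(A-\partial_2v^\lambda_2)&=m_2+\delta\zeta_2,&
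\partial_1v^\lambda_2&=-2\theta(m_2-m_1+\zeta_2)-2\gamma\kappa'\Delta .
\end{align*}
This yields \eqref{q} and \eqref{B}. On the diagonal $m_1=m_2$ and $\Delta=0$, so that $v^\lambda_1=v^\lambda_2$, $\partial_1v^\lambda_1=\partial_2v^\lambda_2$ and $\partial_2v^\lambda_1=\partial_1v^\lambda_2$. Hence the symmetric extension is $C^1$.

When we insert $q_2=m_2+\delta\zeta_2-\theta q_1$ into the residuals, all terms containing $m_2$ cancel:
\begin{align*}
E_1&=q_1^2+2\theta\zeta_2(\delta\zeta_2-\theta q_1)-u^2-\alpha\zeta_1(2ku+h\zeta_1)-\theta h\zeta_2^2,\\
E_2&=(\delta\zeta_2-\theta q_1)^2-2\theta q_1(ku-\zeta_2)+2\gamma\kappa'q_1\Delta+(k^2-1)u^2-\gamma\zeta_1(2ku+h\zeta_1)-\delta h\zeta_2^2 .
\end{align*}
Set $\zeta_1=\zeta_2$ in these quadratic forms. The coefficients of $u^2$ and $u\zeta_2$ vanish by the definitions of $k,\alpha,\gamma,\delta$. Both coefficients of $\zeta_2^2$ equal $\theta^2(\lambda^2-1)-(\alpha+\theta)h=0$. Subtracting these vanishing expressions from $E_1$ and $E_2$ gives \eqref{E}.
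\end{proof}

For $\lambda=k$ we have $\alpha=\mu=0$, $\gamma=\theta\nu$, $\kappa=k(1-\theta^2)$, $\kappa'=1+\theta+\theta^2$ and $h=\theta^2(2+\theta)$. In terms of $\bar u=u-(1-\theta^2)\zeta_2$, the formulas become
\begin{equation}\label{special}
\begin{gathered}
B_1=2\theta\bar u,\qquad B_2=2\theta(\bar u-\nu\kappa'\Delta),\qquad E_1=0,\\
L_1=h\Big(\frac{2u}{1-\theta^2}-\zeta_1-\zeta_2\Big),\qquad L_2=\theta^3\nu\big(2\bar u-(2+\theta)\Delta\big).
\end{gathered}
\end{equation}

From here until Section \ref{sec:ex} we assume that $0<\theta\le\frac12$. We put
\[
\Omega=\R\times\{0<x_1<x_2\},\qquad \rho_*=\tfrac45-\theta,\qquad d=1-\theta^2+2\theta^3+\theta^4 .
\]

\begin{proposition}\label{prop:init}
For all $\lambda>k$ sufficiently close to $k$, the pair $v^\lambda$ satisfies on $\Omega$
\begin{equation}\label{init}
\begin{gathered}
E_1>0,\quad E_2>0,\quad 0<B_2<B_1<q_1<\tfrac43q_2,\quad \frac{\chi B_1}{B_2}<\frac\theta d,\\
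R:=\frac{E_2}{(B_2-\theta^2\chi B_1)\chi B_1}+\frac{E_1}{(\chi B_1)^2}<\rho_*^2 .
\end{gathered}
\end{equation}
Moreover, $B_1\sqrt R$ tends to zero at every point of $\partial\Omega$, and $E_1=E_2=0$ on $\partial\Omega$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:mon}, on $\Omega$ we have
\[
0<\zeta_2<\zeta_1\le\frac{\sqrt{\kappa'/\kappa}-1}{h}\,m_1=\frac{ku}{\sqrt\kappa(\sqrt\kappa+\sqrt{\kappa'})} .
\]
Thus $(\zeta_1,\zeta_2)/u$ lies in a compact triangle that depends continuously on $\lambda$.

First let $\lambda=k$ and consider any point of the closed triangle. Then $(1-\theta^2)\zeta_1<u/2$, and hence $0\le(1-\theta^2)\Delta<\bar u/2$. Since $\nu\kappa'=1-\theta^2k^2$, it follows from \eqref{special} that $L_1,L_2,B_1>0$ and
\[
\frac{B_2}{B_1}>\frac d{2(1-\theta^2)}=\frac{\chi d}\theta,\qquad
B_2-\theta^2\chi B_1>\frac{d-\theta^3}{2(1-\theta^2)}B_1\ge\frac{B_1}2,\qquad
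E_2\le\frac{\theta^3\nu\bar u^2}{2+\theta}.
\]
Consequently $R\le\nu(1-\theta^2)/(2+\theta)$. This is less than $\rho_*^2$ if and only if
\[
0.28-1.56\,\theta+2.4\,\theta^2-\theta^4>0 .
\]
The polynomial is convex on $[0,\frac12]$. At $\theta=0.36$ its value exceeds $0.012$ and its slope lies in $(-0.02,0)$, so it is positive on $[0,\frac12]$. Finally, $\theta k\mu+\gamma\kappa'>0$ and $k\mu\Delta<q_1/4$, because $\mu=0$.

By homogeneity and compactness, all these strict inequalities persist for $\lambda$ close to $k$. For $\lambda>k$ we have $\alpha>0$, and \eqref{init} follows from \eqref{q}--\eqref{E}. The last assertion holds because $B_1^2R\le Cu\Delta$, and $\Delta=0$ on $\partial\Omega$.
\end{proof}

\subsection{Solution to the game}

A positive residual $E_i$ means that player $i$ earns more than $v_i$ promises him. To remove the surplus, we let the rival modulate his production in a fine wave that moves through his reserve slightly faster than he extracts it. The state lingers in the crests of the wave, so the rival's output is higher on time average. The wave speed is chosen so that the rival's own residual grows only by the square of the modulation. Then the players exchange roles.

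\subsubsection{Removing one residual}

We fix a point $p_0\in\Omega$. The following lemma is a version of the basic lemma of convex integration \cite[Section 2.4]{Gromov}. We include a proof because the covector field $\xi$ need not be integrable.

\begin{lemma}\label{lem:corr}
Let $\xi:\Omega\to\R^3$, $P:\Omega\times[-1,1]\to\R^2$ and $\eta:\Omega\to(0,\infty)$ be continuous, with $P(p,-1)=-P(p,1)$. Then there are a function $w\in C^\infty(\Omega;\R^2)$ with $w(p_0)=0$ and a function $\sigma:\Omega\to[-1,1]$ such that
\[
|w(p)|+|Dw(p)-P(p,\sigma(p))\otimes\xi(p)|<\eta(p),\qquad p\in\Omega .
\]
\end{lemma}

\begin{proof}
Let $M(p)=\max|P(p,\cdot)|$. Since $\Omega$ has dimension three, it has a locally finite cover by open sets $U_n\Subset\Omega$, $n\ge1$, such that each point lies in at most four of them, and $M|\xi-\xi_n|<\eta/16$ on $U_n$ for constant vectors $\xi_n$. Let $(c_n)$ be a continuous partition of unity with $\operatorname{supp}c_n\subset U_n$. Put $C_n=c_1+\dots+c_n$, $C_0=0$ and $\sigma_0=0$.

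We construct $w_n\in C_c^\infty(U_n;\R^2)$ with $w_n(p_0)=0$, and continuous $\sigma_n:\Omega\to[-1,1]$ with $\sigma_n=\sigma_{n-1}$ outside $U_n$, such that
\begin{equation}\label{tele}
|w_n|+\big|Dw_n-\big(C_nP(\cdot,\sigma_n)-C_{n-1}P(\cdot,\sigma_{n-1})\big)\otimes\xi_n\big|<\eta/8 .
\end{equation}
Summing over $n$ then proves the lemma with $w=\sum w_n$ and $\sigma=\lim\sigma_n$.

For a small $\varsigma>0$ let $l=c_n/(C_n+\varsigma)\in[0,1)$. For $y\in\R/\Z$ define
\[
\varphi_\pm(p,y)=\min\Big\{1,\ \frac1\varsigma\Big(\frac{l(p)}4-\operatorname{dist}\big(y,\pm\tfrac14\big)\Big)^+\Big\},\qquad
\Sigma=(1-\varphi_+-\varphi_-)\sigma_{n-1}+\varphi_+-\varphi_- .
\]
The functions $\varphi_\pm(p,\cdot)$ live on disjoint arcs of length $l(p)/2$. Outside these arcs $\Sigma=\sigma_{n-1}(p)$. On them $\Sigma=\pm1$, except on a set of total length at most $4\varsigma$. The continuous function
\[
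G(p,y)=C_n(p)P(p,\Sigma(p,y))-C_{n-1}(p)P(p,\sigma_{n-1}(p))
\]
has compact support in $U_n\times\R/\Z$. Its mean in $y$ is uniformly $O(\varsigma)$, because $P(p,1)+P(p,-1)=0$ and $|C_n(1-l)-C_{n-1}|\le\varsigma$. Hence $G$ is uniformly within $O(\varsigma)$ of some $\tilde G\in C_c^\infty(U_n\times\R/\Z;\R^2)$ with mean zero in $y$. Put
\[
y(p)=N\xi_n\cdot(p-p_0),\qquad w_n(p)=\frac1N\int_0^{y(p)}\tilde G(p,y)\,dy,\qquad \sigma_n(p)=\Sigma(p,y(p)).
\]
Then $w_n=O(1/N)$ and $Dw_n=\tilde G(p,y(p))\otimes\xi_n+O(1/N)$. Choosing first $\varsigma$ small and then $N$ large gives \eqref{tele}.
\end{proof}

Let $v\in C^1(\Omega;\R^2)$ and let $\rho:\Omega\to(0,1)$ be continuous. For a given player $i$ we write
\[
a=B_i,\qquad b=B_j,\qquad \Lambda=\chi b,\qquad \beta=\Lambda/a,\qquad z=\theta^2\beta,\qquad S=\Lambda\rho .
\]
We call $v$ an \emph{$(i,\rho)$-subsolution} if, on $\Omega$,
\begin{equation}\label{sub}
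a,\ b,\ E_i,\ E_j>0,\qquad z\le\frac23,\qquad \frac{E_i}{(1-z)a\Lambda}+\frac{E_j}{\Lambda^2}<\rho^2 .
\end{equation}

\begin{proposition}\label{prop:step}
Let $v$ be an $(i,\rho)$-subsolution, and let $\eta,K:\Omega\to(0,\infty)$ be continuous. There is a pair $v'\in C^1(\Omega;\R^2)$ with $v'(p_0)=v(p_0)$ and $|v'-v|<\eta$ whose rates, residuals and exposures satisfy
\begin{gather}
|q'_i-q_i|<S,\qquad |q'_j-q_j|<S,\qquad E'_i,\,E'_j>0,\qquad E'_j+KE'_i<S^2,\label{step1}\\
\Big|\frac{B'_i}a-1\Big|<\rho,\qquad \Big|\frac{B'_j}b-1\Big|<\chi\rho,\qquad \Big|\frac{B'_i/a}{B'_j/b}-1\Big|<\rho .\label{step2}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{sub}, the function
\[
E^\circ=\tfrac12\min\Big\{E_i,\ \frac1K\Big(S^2-E_j-\frac{\Lambda E_i}{(1-z)a}\Big)\Big\}
\]
is positive. Define $\varrho\in(0,\rho)$ by $(1-z)a\Lambda\varrho^2=E_i-E^\circ$. For $|\sigma|\le\varrho$ let
\[
\xi=(q_j+\Lambda)\,dt+dx_j,\qquad P_i(\sigma)=a\,\frac{\sigma-z\sigma^2-(1-z)\varrho^2}{1-\sigma},\qquad P_j(\sigma)=-2(1-\theta^2)\Lambda\sigma .
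\]
Since $P_i(\pm\varrho)=\pm a\varrho$, we have $P(-\varrho)=-P(\varrho)$.

Fix a point of $\Omega$, keep the value of $v$, and replace $Dv$ by $Dv+P(\sigma)\otimes\xi$ in \eqref{jet}. With $s=\Lambda\sigma$, the new rates are $q_j'=q_j+s$ and $q_i'=q_i-\theta s$. The new residuals are
\begin{align*}
E_j'&=E_j+s^2+s\big(\theta b-2(1-\theta^2)\Lambda\big)=E_j+s^2,\\
E_i'&=E_i-as+\theta^2s^2+(\Lambda-s)P_i(\sigma)=E^\circ .
\end{align*}
As $s^2\le\Lambda E_i/((1-z)a)$, the inequalities \eqref{step1} hold. The new exposures are given by
\[
\frac{B_j'}b=1+2\theta\chi\sigma,\qquad \frac{B_i'}a=(1-z)\frac{1-\varrho^2}{1-\sigma}+z(1-\sigma).
\]
Here $2\theta\chi\le\chi\le\frac13$, and the second expression is an average of two numbers in $[1-\varrho,1+\varrho]$. This gives the first two bounds in \eqref{step2}. For the third we use $z\le\frac23$. On the one hand,
\[
B_i'/a\ge(1-\varrho)\big(1+(1-z)\varrho\big)\ge(1-\varrho)B_j'/b .
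\]
On the other hand, $B_i'/a\le1+(1-2z)\sigma$. For $\sigma\ge0$ this is at most $1+\varrho$, and for $\sigma<0$ it is at most $1+\varrho/3\le(1+\varrho)(1-\varrho/3)$. In both cases $B_i'/a\le(1+\varrho)B_j'/b$.

The inequalities \eqref{step1} and \eqref{step2} are strict, and $\sigma$ ranges over a compact interval. They therefore survive any perturbation of the value and the derivative that is smaller than a suitable positive continuous function on $\Omega$. We apply Lemma \ref{lem:corr} with parameter $\sigma/\varrho$, using the minimum of this function and $\eta$, and put $v'=v+w$.
\end{proof}

\subsubsection{Convergence of the iteration}

We apply Proposition \ref{prop:step} to the two players in turn. The index $n$ marks the quantities $a,b,\Lambda,\beta,z,\rho,S$ at the $n$th step. Since the roles are exchanged, $a_{n+1}=B_j'$ and $b_{n+1}=B_i'$, and \eqref{step2} gives
\begin{equation}\label{rec1}
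\Big|\frac{b_{n+1}}{a_n}-1\Big|\le\rho_n,\qquad \Big|\frac{a_{n+1}}{b_n}-1\Big|\le\chi\rho_n,\qquad \Big|\frac{\beta_n\beta_{n+1}}{\chi^2}-1\Big|\le\rho_n .
\end{equation}
We define the next amplitude $\rho_{n+1}>0$ by
\begin{equation}\label{rec2}
\rho_{n+1}^2=\frac{S_n^2}{(1-z_{n+1})a_{n+1}\Lambda_{n+1}} .
\end{equation}
The next lemma concerns sequences of numbers only.

\begin{lemma}\label{lem:num}
Suppose that $a_0,b_0>0$, $0<\rho_0\le\rho_*$ and $\chi\le\beta_0\le\theta/d$. However $a_{n+1},b_{n+1}$ are successively chosen subject to \eqref{rec1}, the recursion \eqref{rec2} is well defined, and for all $n\ge0$
\[
z_n\le0.57,\qquad \rho_1\le\rho_0,\qquad S_1\le S_0,\qquad \rho_{n+2}\le\tfrac58\rho_n,\qquad S_{n+2}\le\tfrac58S_n .
\]
\end{lemma}

\begin{proof}
For $0<\theta\le\frac12$ we have
\[
\chi\le\frac{2\theta}3\le\frac13,\qquad \frac\theta{1-\rho_*}\le\frac57,\qquad d\ge\frac{26}{27},\qquad \frac\theta d\le\frac8{17},\qquad \chi\rho_*\le\frac1{10},\qquad \frac{\chi\rho_*}{1-\rho_*}\le\frac16 .
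\]
The third bound follows from $\theta^2(1-2\theta)\le\frac1{27}$. The fourth holds because $8d-17\theta$ decreases to $0$ on $[0,\frac12]$. The fifth is equivalent to $(1-2\theta)^2\ge0$. The last is equivalent to $1-7\theta+14\theta^2-5\theta^3\ge0$; this polynomial is convex on $[0,\frac12]$, with value $0.025$ and slope $0.05$ at $\theta=0.3$.

As long as the $\rho$'s and $z$'s in the denominators are less than one, \eqref{rec1} and \eqref{rec2} imply
\begin{gather}
z_{n+2}\le z_n\frac{1+\rho_{n+1}}{1-\rho_n},\qquad
S_{n+1}^2=\frac{\beta_{n+1}S_n^2}{1-z_{n+1}},\qquad
\rho_{n+1}^2\le\frac{\beta_n\rho_n^2}{(1-\rho_n)(1-\chi\rho_n)(1-z_{n+1})},\label{one}\\
\rho_{n+2}^2\le\frac{\chi^2\rho_n^2}{(1-\chi\rho_n)^2(1-\chi\rho_{n+1})(1-\rho_{n+1})(1-z_{n+1})(1-z_{n+2})}.\label{two}
\end{gather}
For \eqref{two} we used the identity $\beta_{n+1}\rho_{n+1}^2(1-z_{n+1})=(\chi\rho_nb_n/a_{n+1})^2$.

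If $\rho_n\le\rho_*$, then $\beta_n\beta_{n+1}\le\frac{13}{90}$ and $z_nz_{n+1}\le0.01$. If in addition $z_n,z_{n+1}\le Z$, then $z_n+z_{n+1}\le Z+0.01/Z$. Hence
\begin{equation}\label{prod}
(1-z_n)(1-z_{n+1})\ge0.73\ \text{ if }Z=0.22,\qquad (1-z_n)(1-z_{n+1})\ge0.41\ \text{ if }Z=0.57 .
\end{equation}
We now go through the indices.

\begin{itemize}
\item Index 1. We have $\beta_1\le\chi(1+\rho_0)\le\frac{13}{30}$, so $z_0\le0.12$ and $z_1\le0.11$. Also $\beta_0/(1-\rho_0)\le\frac{27}{26}\cdot\frac57<0.9\cdot0.89$. Thus \eqref{one} gives $\rho_1\le\rho_0$ and $S_1\le S_0$.

\item Index 2. By \eqref{one}, $z_2\le\frac8{17}\cdot\frac57\cdot\theta(\frac95-\theta)\le0.22$. By \eqref{two} and \eqref{prod},
\[
\rho_2^2\le\frac{\chi^2\rho_0^2}{0.53\,(1-\rho_*)}\le\frac1{0.53}\min\Big\{\frac1{60},\ \frac{10}{63}\rho_0^2\Big\}.
\]
Hence $\rho_2\le\min\{0.18,\frac58\rho_0\}$.

\item Index 3. Similarly, $z_3\le\frac5{14}\cdot\frac{13}{30}\cdot1.18\le0.22$, and
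\[
\rho_3^2\le\frac{\chi^2\rho_1^2}{0.9^2\cdot0.94\cdot0.82\cdot0.73}\le\frac{\chi^2\rho_1^2}{0.45}.
\]
Hence $\rho_3\le\min\{0.15,\frac58\rho_1\}$.

\item Index $n+2\ge4$. Suppose the bounds on $z$ and $\rho$ hold up to index $n+1$. Among $\rho_2,\dots,\rho_{n+1}$, the terms of even index add up to at most $0.48$, and those of odd index to at most $0.4$. Since $(1-\rho)^{-1}\le e^{1.11\rho}$ for $0\le\rho\le0.18$, iterating \eqref{one} gives
\[
z_{n+2}\le0.22\exp(1.11\cdot0.48+0.4)<0.57 .
\]
Since $\rho_n\le0.18$ and $\rho_{n+1}\le0.15$, it follows from \eqref{two} and \eqref{prod} that
\[
\rho_{n+2}^2\le\frac{\rho_n^2}{9\cdot0.94^2\cdot0.95\cdot0.85\cdot0.41}\le\frac{25}{64}\rho_n^2 .
\]
\end{itemize}
Finally, \eqref{one} and \eqref{prod} give $S_{n+2}^2\le\frac{13}{90}S_n^2/0.41\le\frac{25}{64}S_n^2$ for all $n\ge0$.
\end{proof}

We can now prove the main result. Recall that $\bar v$ is the pair \eqref{cand} with $\lambda=1+\varepsilon/2$.

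\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le1$ and $0\le g<r$.
\begin{itemize}
\item[(i)] For every $\eta>0$ the duopoly has a symmetric feedback equilibrium $q(t,x)$, with $q_i>0$ exactly when $x_i>0$. Its values are $C^1$ on $\R\times[0,\infty)^2$, solve $E_1=E_2=0$ everywhere, and satisfy
\[
|v(t,x)-\bar v(t,x)|\le\eta\,A(t)\min(x_1,x_2).
\]
\item[(ii)] For every $(t,x)$ with $x_1,x_2>0$ and $x_1\ne x_2$, the set of payoff pairs $v(t,x)$ of such equilibria has nonempty interior in $\R^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $V(0)=0$ and $0\le\partial_xV\le A$, we have $|v^\lambda-\bar v|\le C(\lambda-k)Ax_1$ on $\Omega$. We fix $\lambda>k$ so close to $k$ that Proposition \ref{prop:init} applies and $C(\lambda-k)<\eta/2$. Put $v^0=v^\lambda$ and $\rho_0=\min\{\rho_*,2\sqrt R\}$. By \eqref{init}, $v^0$ is a $(2,\rho_0)$-subsolution, and the hypotheses of Lemma \ref{lem:num} hold at every point of $\Omega$.

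Suppose that $v^n$ is an $(i,\rho_n)$-subsolution. Let $v^{n+1}$ be given by Proposition \ref{prop:step}, with
\[
|v^{n+1}-v^n|<2^{-n-2}\eta A\min(x_1,x_2-x_1),\qquad K=\frac{\beta_n}{\chi^2(1-\rho_n)} .
\]
By Lemma \ref{lem:num}, $z_{n+1}<\frac23$, and \eqref{rec2} defines a continuous function $\rho_{n+1}<1$. By \eqref{rec1}, $K\ge1/\beta_{n+1}$. Dividing the last inequality in \eqref{step1} by $(1-z_{n+1})a_{n+1}\Lambda_{n+1}$ shows that $v^{n+1}$ is a $(j,\rho_{n+1})$-subsolution. So the iteration continues indefinitely.

By Lemma \ref{lem:num}, the $\rho_n$ and $S_n$ decay geometrically, with
\[
\sum_n\rho_n\le\tfrac{16}3\rho_0,\qquad \sum_nS_n\le\tfrac{16}3S_0=\tfrac{16}3\chi\rho_0b_0 .
\]
By \eqref{rec1}, all exposures are at most $b_0\prod_n(1+\rho_n)\le Cb_0$. Hence the rates and exposures of $v^n$ converge locally uniformly on $\Omega$, and their total change is at most $C\rho_0b_0$. By \eqref{jet}, the same is true of the spatial derivatives of $v^n$. The two residuals of $v^{n+1}$ are less than $S_n^2$ and $S_{n+1}^2$, by \eqref{step1} and \eqref{sub}. Therefore the time derivatives
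\[
\partial_tv_i^n=E_i^n+rv_i^n-(q_i^n)^2+q_j^n\partial_jv_i^n
\]
also converge locally uniformly. The limit $v$ is $C^1$ on $\Omega$, has zero residuals, and satisfies the estimate in (i).

At every point of $\partial\Omega$, the functions $v-v^0$, $\rho_0b_0$, $E_1^0$ and $E_2^0$ tend to zero. By the preceding paragraph, so does $D(v-v^0)$. We put $v=v^0$ on $\partial\Omega$ and extend $v$ by symmetry. Since $v^0$ is $C^1$ on $\R\times[0,\infty)^2$, so is $v$, and its residuals vanish everywhere.

It remains to check the signs of the rates. On $\Omega$, each rate differs from its initial value by at most
\[
\tfrac{16}3\chi\rho_*B_1^0\le\tfrac8{15}q_1^0 .
\]
Since $q_2^0>\frac34q_1^0>0$, both rates are positive there. On $\partial\Omega$ they are given by \eqref{q}. Thus they are positive on the diagonal away from the origin, and $(q_1,q_2)=(0,m(x_2))$ when $x_1=0$. Theorem \ref{thm:ver} now proves (i).

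For (ii), by symmetry we may take $p_0=(t,x)\in\Omega$. Let $\phi\in C_c^\infty(\Omega)$ satisfy $\phi(p_0)=1$. The inequalities \eqref{init} are strict, so they hold for $v^\lambda+c\phi$ whenever $c\in\R^2$ is small enough. We repeat the construction with $v^0=v^\lambda+c\phi$. No step changes the value at $p_0$, so the resulting equilibrium has $v(p_0)=v^\lambda(p_0)+c$.
\end{proof}

\subsection{Examples}\label{sec:ex}

\subsubsection{Homogeneous goods}

For $\varepsilon=1$ we have $\kappa=\frac98$ and $\kappa'=\frac74$ at $\lambda=k$. For $x_1\le x_2$,
\begin{align*}
\bar v_1&=\tfrac49V\big(\tfrac98x_1\big)+\tfrac45V\big(x_2+\tfrac34x_1\big)-\tfrac45V\big(x_2+\tfrac18x_1\big),\\
\bar v_2&=\tfrac25V\big(x_2+\tfrac18x_1\big)+\tfrac35V\big(x_2+\tfrac34x_1\big)+\tfrac15V\big(\tfrac74x_1\big)-\tfrac{34}{45}V\big(\tfrac98x_1\big).
\end{align*}
This pair does not solve the Hamilton--Jacobi system, because $E_2>0$ on $\Omega$. By Theorem \ref{thm:main}, it is nevertheless a locally uniform limit of the values of exact feedback equilibria of the classical Cournot duopoly.

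\subsubsection{An equilibrium in closed form}

Proposition \ref{prop:alg} and \eqref{special} hold for all $0<\theta<1$, and the only residual of $\bar v$ carries the factor $\nu=1-\theta-\theta^2$. This factor vanishes for $\varepsilon=2\theta=\sqrt5-1$. In that case $\kappa=1$, $\kappa'=2$, and on the whole quadrant
\begin{align*}
\bar v_i&=\theta^2V(x_i)+\theta\big(V(x_1+x_2)-V(x_j)\big),\\
q_i&=\theta\,m(x_i)+\theta^2\big(m(x_1+x_2)-m(x_j)\big).
\end{align*}
These rates are nonnegative and vanish when $x_i=0$. By Theorem \ref{thm:ver} they form a feedback equilibrium, with no oscillations added. For $g=0$ this equilibrium is stationary and is given explicitly in terms of the Lambert function.

\begin{thebibliography}{99}

\bibitem{Averboukh} Y.~Averboukh, Characterization of feedback Nash equilibrium for differential games, arXiv:1005.0101.

\bibitem{Bressan} A.~Bressan, Noncooperative differential games, \emph{Milan J. Math.} 79 (2011), 357--427.

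\bibitem{BS} A.~Bressan and W.~Shen, Semi-cooperative strategies for differential games, \emph{Internat. J. Game Theory} 32 (2004), 561--593.

\bibitem{CS} P.~Chan and R.~Sircar, Bertrand and Cournot mean field games, \emph{Appl. Math. Optim.} 71 (2015), 533--569.

\bibitem{CVY} R.~M.~Chen, A.~F.~Vasseur and C.~Yu, Nonuniqueness for continuous solutions to 1D hyperbolic systems, arXiv:2407.02927.

\bibitem{DS} C.~De Lellis and L.~Sz\'ekelyhidi Jr., The Euler equations as a differential inclusion, \emph{Ann. of Math.} 170 (2009), 1417--1436.

\bibitem{EL} M.~Eswaran and T.~Lewis, Exhaustible resources and alternative equilibrium concepts, \emph{Canad. J. Econom.} 18 (1985), 459--473.

\bibitem{GM} P.~J.~Graber and C.~Mouzouni, On mean field games models for exhaustible commodities trade, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020); arXiv:1807.10344.

\bibitem{GHS} P.~Graewe, U.~Horst and R.~Sircar, A maximum principle approach to a deterministic mean field game of control with absorption, \emph{SIAM J. Control Optim.} 60 (2022); arXiv:2104.06152.

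\bibitem{Gromov} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{HHS} C.~Harris, S.~Howison and R.~Sircar, Games with exhaustible resources, \emph{SIAM J. Appl. Math.} 70 (2010), 2556--2581.

\bibitem{Kuiper} N.~H.~Kuiper, On $C^1$-isometric imbeddings I, II, \emph{Indag. Math.} 17 (1955), 545--556, 683--689.

\bibitem{LS} A.~Ledvina and R.~Sircar, Dynamic Bertrand oligopoly, \emph{Appl. Math. Optim.} 63 (2011), 11--44.

\bibitem{Loury} G.~C.~Loury, A theory of `oil'igopoly: Cournot equilibrium in exhaustible resource markets with fixed supplies, \emph{Internat. Econom. Rev.} 27 (1986), 285--301.

\bibitem{Nash} J.~Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{ST} S.~Salo and O.~Tahvonen, Oligopoly equilibria in nonrenewable resource markets, \emph{J. Econom. Dynam. Control} 25 (2001), 671--702.

\end{thebibliography}

\end{document}
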